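\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\cD}{\overline{\mathbb{D}}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\step}[1]{\medskip\noindent$\underline{#1}^\circ$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[The optimal chordal radius over full subrings]{The optimal chordal radius of robust stabilization over full subrings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partington and Sasane showed that a stable controller of norm at most $k$, with a closed loop map of norm at most $g$, stabilizes an explicit chordal ball of scalar plants. We show that if the stable controller may be redesigned for each plant, then the largest radius valid for all full subrings in Sasane's set-up is
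$$
\rho=\sin\frac{\arctan(k+1/g)-\arctan(k-1/g)}{2}.
$$
Rescaling the given controller achieves this radius. It is sharp for the Wiener algebra of the bidisc when the distance is measured on Huang's stability test set. Over bordered Riemann surfaces, with the distance measured on the whole surface, the worst-case optimal stability margin falls to zero at the same radius. We also characterize the test sets in polydiscs of dimension at least two whose radius is comparable to $\rho$.
\end{abstract}

\maketitle

\section{Introduction}

This note determines how far a robustness theorem of Jonathan Partington and Amol Sasane (Proposition~\ref{old} below) can be improved in the generality in which Sasane proved it. The theorem gives a chordal ball of plants that are all stabilized by one given stable controller. One might expect a much larger ball if each plant is allowed its own stable controller. We show that, in the worst case, this freedom gains exactly as much as multiplying the original controller by a constant.

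Let $R$ be an integral domain, whose elements are the stable transfer functions, and let $\mF(R)$ be its field of fractions. A controller $\bc\in\mF(R)$ {\em stabilizes} a plant $\bp\in\mF(R)$ if $\bp\bc\neq1$ and
$$
H(\bp,\bc):=\frac{1}{1-\bp\bc}\begin{bmatrix}\bp\\1\end{bmatrix}\begin{bmatrix}-\bc&1\end{bmatrix}\in R^{2\times2}.
$$
The plant is {\em strongly stabilizable} if some $\bc\in R$ stabilizes it. Plants will be compared through a metric $\kappa$, defined in Subsection~\ref{setup}, which is the largest value of their pointwise chordal distance
$$
\chi(z_1,z_2):=\frac{|z_1-z_2|}{\sqrt{1+|z_1|^2}\sqrt{1+|z_2|^2}},\qquad z_1,z_2\in\widehat{\mC}:=\mC\cup\{\infty\}.
$$
The next result is due to Partington \cite[Theorem~4.3.4]{Par} for $H^\infty$, and to Sasane \cite{Sas} under the assumptions (A1)--(A4) below.

\begin{proposition}\label{old}
Let $\bp_0,\bp$ have coprime factorizations, and suppose that
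\begin{equation}\label{pair}
\bc\in R,\qquad \bg_0:=\frac{\bp_0}{1-\bc\bp_0}\in R,\qquad \|\bc\|_\infty\le k,\qquad\|\bg_0\|_\infty\le g.
\end{equation}
Then $\bc$ stabilizes $\bp$ whenever
$\displaystyle\kappa(\bp,\bp_0)<\frac13\min\Big\{1,\frac1g,\frac1{k(1+kg)}\Big\}$.
\end{proposition}

Sharper estimates for a fixed controller come from Vinnicombe's stability margin inequality for the $\nu$-metric \cite{Vin}. It was extended to abstract rings by Ball and Sasane \cite{BalSas}, and to a refinement of $\kappa$ by Sasane \cite{Sas2}. That argument replaces $1/3$ by the best constant $1/\sqrt5$; see Subsection~\ref{fixed}. The sharpness results of this theory, like the optimal margin of Glover and McFarlane \cite{GloMcF}, concern a controller chosen before the perturbation. The examples needed here must defeat controllers chosen after it.

\subsection{Abstract set-up and main results}\label{setup}

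We use the assumptions of \cite{Sas}.
\begin{itemize}
\item[(A1)] $R$ is a commutative integral domain with identity.
\item[(A2)] $S$ is a semisimple commutative unital Banach algebra over $\mC$.
\item[(A3)] $R$ is embedded in $S$ as a unital subring.
\item[(A4)] $R$ is {\em full}: each element of $R$ that is invertible in $S$ is invertible in $R$.
\end{itemize}
We identify elements of $S$ with their Gelfand transforms on the maximal ideal space $M(S)$. The symbol $\|\cdot\|_\infty$ denotes the maximum over $M(S)$ of the modulus, or of the Euclidean operator norm for matrices. Let $\mS(R)$ be the set of plants $\bp=\bn/\bd$ with $\bn,\bd\in R$, $\bd\ne0$ and $\bn R+\bd R=R$. Such a plant defines a continuous map $M(S)\to\widehat\mC$, and
$$
\kappa(\bp_1,\bp_2):=\max_{M(S)}\chi(\bp_1,\bp_2).
$$
As in \cite{Sas2}, the {\em stability margin} is $\mu_{\bp,\bc}:=1/\|H(\bp,\bc)\|_\infty$ if $\bc$ stabilizes $\bp$, and $0$ otherwise.

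Fix $k\ge0$ and $g>0$. We call $(\bp_0,\bc)$ a {\em $(k,g)$-pair} if $\bp_0\in\mS(R)$ and \eqref{pair} holds. Put
$$
\theta:=\frac{\arctan(k+1/g)-\arctan(k-1/g)}2\in\Big(0,\frac\pi2\Big),\qquad \rho=\rho(k,g):=\sin\theta.
$$

Two kinds of rings will occur in the examples. The first is the Wiener algebra $W^1(\mD^m)$ of absolutely convergent power series on the polydisc, whose maximal ideal space is $\cD^m$. A compact set $X\subset\cD^m$ is a {\em test set} if every $f\in W^1(\mD^m)$ without zeros on $X$ has no zeros on $\cD^m$. Then $R=W^1(\mD^m)$ and $S=C(X)$ satisfy (A1)--(A4). (For (A3), if $f=0$ on $X$, then $1-\lambda f$ is invertible for all $\lambda\in\mC$, so $f=0$.) The set used in Huang's stability test for digital filters \cite{Hua},
$$
X_H:=(\cD\times\{0\})\cup(\mT\times\cD),\qquad \mT:=\partial\mD,
$$
is a test set. Indeed, if $f$ has no zeros on $X_H$, then the number of zeros of $f(\cdot,z_2)$ in $\mD$ is independent of $z_2$ and vanishes for $z_2=0$.

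The second is the algebra $A(\Sigma)$ of continuous functions on a compact connected bordered Riemann surface $\Sigma$ that are holomorphic in its interior. Its maximal ideal space is $\Sigma$ \cite{Are}, and $R=S=A(\Sigma)$ satisfies (A1)--(A4).

Our main result is as follows. We write $x_+:=\max\{x,0\}$.

\begin{theorem}\label{main}
Let $k\ge0$, $g>0$ and $\epsilon>0$.
\begin{enumerate}
\item Let $0\le r<\rho$. There is a rational number $t\in[0,1]$, depending only on $k,g,r,\epsilon$, with the following property. Under {\rm(A1)--(A4)}, if $(\bp_0,\bc)$ is a $(k,g)$-pair, $\bp\in\mS(R)$ and $\kappa(\bp,\bp_0)\le r$, then $t\bc\in R$ stabilizes $\bp$, and
$$
\mu_{\bp,t\bc}\ge\sin(\theta-\arcsin r)-\epsilon.
$$
\item For $R=W^1(\mD^2)$ and $S=C(X_H)$, there are a $(k,g)$-pair $(\bp_0,\bc)$ and a plant $\bp\in\mS(R)$, all real rational, such that $\kappa(\bp,\bp_0)\le\rho+\epsilon$ and $\bp$ is not strongly stabilizable.
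\item Let $0<r<1$. There is a compact connected bordered Riemann surface $\Sigma$ such that, for $R=S=A(\Sigma)$, some $(k,g)$-pair $(\bp_0,\bc)$ and some $\bp\in\mS(R)$ satisfy $\kappa(\bp,\bp_0)\le r$ and
$$
\mu_{\bp,\bc'}\le\sin\big((\theta-\arcsin r)_+\big)+\epsilon\qquad\text{for all }\bc'\in\mF(R).
$$
\end{enumerate}
\end{theorem}

By (1) and (2), $\rho$ is the exact radius of strong stabilizability guaranteed by (A1)--(A4). As $g\to\infty$ we have $\rho\sim1/(g(1+k^2))$, so in this limit Proposition~\ref{old} loses a factor of at most $3$. By (1) and (3), the best margin that can be guaranteed at distance $r$ is exactly $\sin((\theta-\arcsin r)_+)$. This remains so if (A4) is strengthened to $R=S$, and if the controller may be unstable and depend on $\bp$.

For a particular pair $R\subset S$ the radius can exceed $\rho$. On polydiscs we can say precisely when it has the same order as $\rho$. For a test set $X$, let $r_X(k,g)$ be the supremum of the $r\in[0,1]$ such that, for $R=W^1(\mD^m)$, $S=C(X)$ and every $(k,g)$-pair $(\bp_0,\bc)$, all $\bp\in\mS(R)$ with $\kappa(\bp,\bp_0)<r$ are strongly stabilizable. Let
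$$
\Gamma:=\{z\in\cD^m:\ |z_j|<1\text{ for at most one }j\}.
$$
This is one of the generalized Shilov boundaries of Basener \cite{Bas}. A {\em boundary disc of radius} $\sigma\in(0,1)$ is a subset of $\Gamma$ obtained by fixing $m-1$ coordinates in $\mT$ and letting the remaining one range over $\{|\phi|\le\sigma\}$, for an automorphism $\phi$ of $\mD$. If $\Gamma\not\subset X$, then the closed set $X$ misses some boundary disc. We then let $\sigma(X)\in(0,1]$ be the supremum of the radii of the boundary discs that it misses.

\begin{theorem}\label{dichotomy}
Let $m\ge2$, let $X\subset\cD^m$ be a test set, and let $k\ge0$, $g>0$.
\begin{enumerate}
\item If $\Gamma\not\subset X$, then $\rho(k,g)\le r_X(k,g)\le\rho(k,g)/\sigma(X)^2$.
\item If $\Gamma\subset X$, then $X$ and $\cD^m$ define the same metric $\kappa$, and $r_X(k,g)\ge1/\sqrt{1+k^2}$.
\end{enumerate}
\end{theorem}

Thus the decay like $1/g$ in Proposition~\ref{old} is unavoidable exactly for those test sets that omit a point of $\Gamma$.

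We use several ideas from earlier work. The winding number obstruction to strong stabilization in several variables appears in Shankar \cite{Sha} and Ying \cite{Yin}, and its Banach algebra form in Corach and Su\'arez \cite{CorSua}. Riemann surfaces with large corona constants go back to Cole \cite[Chapter~4]{Gam2}; see also \cite{BarDil,Oh}. Curves in a Hartogs domain are used to obtain unbounded division constants in \cite{Cor}. What is added here is the placement of these obstructions at the least possible chordal distance from a $(k,g)$-pair, together with the maximum principle for $\chi$ in Lemma~\ref{maximum}.

\section{Proofs of the main results}

The distance $\chi$ is invariant under rotations of the sphere, among them $q\mapsto1/q$. The function $\arcsin\chi$ is the geodesic distance on the sphere of diameter $1$, so it satisfies the triangle inequality.

If $\bp=\bn/\bd$ is a coprime factorization and $\bc\in R$, then $\bc$ stabilizes $\bp$ if and only if $\bd-\bc\bn$ is invertible in $R$ \cite[Section~2]{Sas}. By (A4), this holds if and only if $\chi(1/\bp,\bc)$ has no zeros on $M(S)$. Since $H(\bp,\bc)$ has rank one, we obtain
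\begin{equation}\label{margin}
\mu_{\bp,\bc}=\min_{M(S)}\frac{|\bd-\bc\bn|}{\sqrt{|\bn|^2+|\bd|^2}\sqrt{1+|\bc|^2}}=\min_{M(S)}\chi(1/\bp,\bc).
\end{equation}

Throughout, we set
$$
a:=\tan\frac{\arctan(k+1/g)+\arctan(k-1/g)}2,\qquad\tau:=\tan\theta,\qquad U(q):=\frac{q-a}{1+aq}.
$$
Clearly $a\ge0$ and $|a-k|<1/g$. Also $a\le k$, because $\arctan(k+x)+\arctan(k-x)$ is nonincreasing for $x\ge0$. The map $U$ is a rotation of the sphere that commutes with conjugation, and $U(a)=0$, $U(k\pm1/g)=\pm\tau$. Hence
\begin{equation}\label{cap}
U\big(\{|q-k|<1/g\}\big)=\{|w|<\tau\},\qquad\text{and}\qquad\chi(q,a)=\rho\ \text{ if }|q-k|=1/g.
\end{equation}
For the complex algebras in our examples, this gives a supply of $(k,g)$-pairs with a constant controller:
\begin{equation}\label{nominal}
\text{if $\bp_0\in\mS(R)$ and $|U(1/\bp_0)|\ge\tau$ on $M(S)$, then $(\bp_0,k)$ is a $(k,g)$-pair.}
\end{equation}
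Indeed, $|1/\bp_0-k|\ge1/g$ on $M(S)$, so $k$ stabilizes $\bp_0$ and $|\bg_0|=|1/\bp_0-k|^{-1}\le g$.

\subsection{Rescaling the controller}

\begin{proof}[Proof of Theorem~\ref{main}(1)]
For $t\in[0,1]$ define
\begin{equation}\label{bt}
b(t):=\min_{|\xi|\le g,\ |\eta|\le k}\frac{|1+(1-t)\xi\eta|}{\sqrt{|\xi|^2+|1+\xi\eta|^2}\sqrt{1+t^2|\eta|^2}}.
\end{equation}
This is a continuous function of $t$. Let $t_0:=a/k$, with $t_0:=0$ if $k=0$. We claim that $b(t_0)=\rho$.

Since $(1-t_0)kg=(k-a)g<1$, the matrix function
$$
\frac1{1+(1-t_0)\xi\eta}\begin{bmatrix}\xi\\1+\xi\eta\end{bmatrix}\begin{bmatrix}-t_0\eta&1\end{bmatrix}
$$
is holomorphic near $\{|\xi|\le g,\ |\eta|\le k\}$. Its norm is the reciprocal of the quotient in \eqref{bt}. By the maximum principle, the minimum is attained with $|\xi|=g$ and $|\eta|=k$. The quotient is unchanged by $(\xi,\eta)\mapsto(\omega\xi,\overline\omega\eta)$ for $\omega\in\mT$, so we may take $\eta=k$. It then equals $\chi(k+1/\xi,a)$, which is $\rho$ by \eqref{cap}. This proves the claim.

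Now let $(\bp_0,\bc)$ be a $(k,g)$-pair. Then $\bp_0=\bg_0/(1+\bc\bg_0)$ is a coprime factorization. Taking $\xi,\eta$ to be the values of $\bg_0,\bc$ gives $\chi(1/\bp_0,t\bc)\ge b(t)$ on $M(S)$. If $\kappa(\bp,\bp_0)\le r$, the triangle inequality yields, as in \cite{Vin},
\begin{equation}\label{triangle}
\arcsin\chi(1/\bp,t\bc)\ge\arcsin b(t)-\arcsin r\qquad\text{on }M(S).
\end{equation}
By (A4), $R$ contains the rational numbers. For rational $t\in[0,1]$ close to $t_0$, the right side of \eqref{triangle} is positive and as close as we wish to $\theta-\arcsin r$. The result follows from \eqref{margin}.
\end{proof}

\subsection{The extremal plants on polydiscs}

Let $\Delta:=\{s\in\mC:|s-1|\le1\}$. The next lemma gives a plant that agrees with a nominal plant when $s=0$, stays close to it when $|z|\ge\sigma$, and carries a topological obstruction.

\begin{lemma}\label{model}
Let $0<\sigma<1$ and $\epsilon>0$. There are real rational functions $n,d$ of $(z,s)$, without poles or common zeros on $\cD\times\Delta$, such that $p:=n/d$ has the following properties.
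\begin{itemize}
\item[(a)] $U(1/p(z,0))=\tau/z^2$.
\item[(b)] $\chi(p(z,s),p(z,0))\le\rho/\sigma^2+\epsilon$ for $\sigma\le|z|\le1$ and $s\in\Delta$.
\item[(c)] The zero set of $n$ in $\cD\times\Delta$ contains a loop along which $d$ has winding number $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\lambda:=\sigma/5$, and for small $\delta>0$ define
$$
N:=z^2+\lambda^2s(1-s^3),\qquad D:=1-2s^3+\frac{2sz}\lambda,\qquad u:=\frac\delta{\delta+s},
$$
$$
n:=N-a\tau uD,\qquad d:=\tau uD+aN.
$$
As $\operatorname{Re}s\ge0$ on $\Delta$, the function $u$ has no zeros or poles there, and
\begin{equation}\label{u}
|1-u|\le1,\qquad|su|\le\delta.
\end{equation}
The identity
$$
\Big(1-2s^3-\frac{2sz}\lambda\Big)D+\frac{4s^2}{\lambda^2}N=1
$$
shows that $N$ and $D$ have no common zeros. The same is true of $n$ and $d$, since
\begin{equation}\label{rotate}
n+ad=(1+a^2)N,\qquad d-an=(1+a^2)\tau uD.
\end{equation}
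Moreover $U(1/p)=\tau uD/N$. Setting $s=0$ gives (a).

\step{1} We prove (b). On $\Delta$ we have $|\lambda^2s(1-s^3)|\le18\sigma^2/25$, so $N$ has no zeros on $\{\sigma\le|z|\le1\}\times\Delta$. The function $D/N-z^{-2}$ vanishes when $s=0$. On this compact set it is therefore bounded by $K|s|$, where $K$ depends only on $\sigma$. By \eqref{u},
\begin{align*}
\chi(p(z,s),p(z,0))&\le\Big|\frac{\tau uD}N-\frac{\tau u}{z^2}\Big|+\chi\Big(\frac{\tau u}{z^2},\frac\tau{z^2}\Big)\\
&\le K\tau\delta+\frac{\tau|z|^{-2}}{\sqrt{1+\tau^2|z|^{-4}}}\le K\tau\delta+\frac{\rho}{\sigma^2}.
\end{align*}
So (b) holds for small $\delta$.

\step{2} We prove (c). Let $s\in[0,2]$ be real, and write $n=z^2-2B_1z+B_0$, where
$$
B_1:=\frac{a\tau su}\lambda,\qquad B_0:=\lambda^2s(1-s^3)-a\tau u(1-2s^3).
$$
Here $u>0$, and \eqref{u} gives
$$
0\le B_1\le\frac{a\tau\delta}\lambda,\qquad B_0\le\frac1{25}+8a\tau\delta.
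$$
Put $Q:=B_0-B_1^2$. Then $Q(0)=-a\tau\le0$, and as $\delta\to0$ we have $Q\to\lambda^2s(1-s^3)$ uniformly on $[\frac12,2]$. Thus for small $\delta$ we have $Q>0$ on $[\frac12,\frac9{10}]$ and $Q(2)<0$. Consequently there are
$$
0\le s_1<\tfrac12,\qquad\tfrac9{10}<s_2<2
$$
with $Q(s_1)=Q(s_2)=0$ and $Q>0$ on $(s_1,s_2)$.

For $s\in[s_1,s_2]$ the zeros of $n$ are $z_\pm(s)=B_1\pm i\sqrt Q$. They satisfy $|z_\pm|^2=B_0<1$ for small $\delta$. Following $(z_+(s),s)$ from $s_1$ to $s_2$ and returning along $(z_-(s),s)$, we obtain a loop in the zero set of $n$. On this loop $d$ is a positive multiple of $D$, by \eqref{rotate}, and
$$
D(z_\pm(s),s)=1-2s^3+\frac{2sB_1}\lambda\pm\frac{2is\sqrt Q}\lambda.
$$
At $s_1$ this is positive. At $s_2$ it is negative for small $\delta$, since $2(\frac9{10})^3>1$ and $B_1=O(\delta)$. In between, it lies in the open upper half plane on the first arc and in the open lower half plane on the second. Hence the winding number is $1$.
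\end{proof}

\begin{proof}[Proof of Theorems~\ref{dichotomy}(1) and \ref{main}(2)]
The inequality $r_X\ge\rho$ follows from Theorem~\ref{main}(1). For the upper bound, suppose that $X$ misses a boundary disc of radius $\sigma$. After permuting the coordinates, this disc is
$$
\{|\phi(z_1)|\le\sigma\}\times\{(\omega_2,\dots,\omega_m)\},\qquad\omega_j\in\mT.
$$
For $0<x<1$ put
$$
\ell:=-\frac1{m-1}\sum_{j=2}^m\overline{\omega_j}z_j,\qquad s_x:=1-\frac{\ell+x}{1+x\ell}=\frac{(1-x)(1-\ell)}{1+x\ell}.
$$
The rational map $\pi_x:=(\phi(z_1),s_x)$ takes $\cD^m$ onto $\cD\times\Delta$. It has a continuous right inverse, obtained by inverting the two M\"obius maps and setting $z_j=-\omega_j\ell$ for $j\ge2$.

With $n,d,p$ from Lemma~\ref{model}, let
$$
\bn:=n\circ\pi_x,\qquad\bd:=d\circ\pi_x,\qquad\bp:=\frac\bn\bd,\qquad\bp_0:=p(\phi(z_1),0).
$$
The functions $\bn,\bd$ are holomorphic near $\cD^m$ and have no common zeros there. So they belong to $W^1(\mD^m)$ and are coprime, and $\bp\in\mS(R)$. Likewise $\bp_0\in\mS(R)$. By (a) and \eqref{nominal}, $(\bp_0,k)$ is a $(k,g)$-pair.

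On $\cD^m$ we have $\ell=-1$ only if $z_j=\omega_j$ for all $j\ge2$. Hence $\ell\ne-1$ on the compact set $X_1:=X\cap\{|\phi(z_1)|\le\sigma\}$, and $s_x\to0$ uniformly on $X_1$ as $x\to1$. Since $p:\cD\times\Delta\to\widehat\mC$ is uniformly continuous, we can fix $x$ so that $\chi(\bp,\bp_0)\le\epsilon$ on $X_1$. On the rest of $X$ we apply (b), and obtain
$$
\kappa(\bp,\bp_0)\le\rho/\sigma^2+\epsilon.
$$

Suppose that $\bc'\in R$ stabilizes $\bp$. Then $\bd-\bc'\bn$ has no zeros on the simply connected set $\cD^m$, so it has winding number $0$ along every loop. But it equals $\bd$ on the lift of the loop in (c), which is a contradiction. Thus $\bp$ is not strongly stabilizable. Letting $\epsilon\to0$ and $\sigma\to\sigma(X)$ proves Theorem~\ref{dichotomy}(1).

The set $X_H$ misses $\{|z_1|\le\sigma\}\times\{-1\}$ for every $\sigma<1$. With $\phi(z_1)=z_1$ and $\omega_2=-1$, all the functions above have real coefficients. Taking $\sigma$ close to $1$ proves Theorem~\ref{main}(2).
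\end{proof}

\subsection{The extremal plants on Riemann surfaces}

We first show that a bounded holomorphic selection problem which can be solved on every curve in an open subset of $\mC^2$ can be solved on the open set itself. No pseudoconvexity is assumed.

\begin{lemma}\label{curves}
Let $\Omega\subset\mC^2$ be open, and let $L\subset\Omega\times\mC^2$ be relatively closed, with bounded projection to the second factor. Suppose that for every compact connected bordered Riemann surface $\Sigma$ holomorphically embedded in $\Omega$ and not contained in a complex line, there is a holomorphic map from the interior of $\Sigma$ to $\mC^2$ with graph in $L$. Then there is a holomorphic map $\Omega\to\mC^2$ with graph in $L$.
\end{lemma}

\begin{proof}
Denote the coordinates by $(z,v)$. All maps with graph in $L$ have a common bound, so Montel's theorem applies at each step.

\step{1} Let $P$ be a nonconstant polynomial with simple zeros, and put
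$$
V_\varepsilon:=\{(z,v)\in\Omega:P(z)P(v)=\varepsilon\}.
$$
For small $\varepsilon\neq0$ this curve is smooth. None of its components lies in a line, since $P(z)P(v)$ is not a nonzero constant on any line. Exhausting each component by compact connected bordered surfaces, we obtain a holomorphic map $f_\varepsilon$ on $V_\varepsilon$ with graph in $L$.

\step{2} The set $V_0$ is the part in $\Omega$ of a finite grid of horizontal and vertical lines. Near any point of $V_0$ that is not a crossing, $V_\varepsilon$ is a holomorphic graph over $V_0$ which converges to $V_0$. By a diagonal argument, along a sequence $\varepsilon\to0$ the maps $f_\varepsilon$ converge locally uniformly, in these parametrizations, to a bounded holomorphic map $f$ on $V_0$ with the crossings removed. On each line, $f$ extends holomorphically across the crossings.

The two extensions at a crossing agree. To see this, use the local coordinates $\xi=P(z)$ and $\eta=P(v)$. For small fixed $\delta>0$, the curve $V_\varepsilon$ contains the annulus $\{\xi\eta=\varepsilon,\ |\xi|\le\delta,\ |\eta|\le\delta\}$. The means of $f_\varepsilon$ over its boundary circles $|\xi|=\delta$ and $|\eta|=\delta$ are equal. In the limit, these means are the values of the two extensions. So $f$ is defined on $V_0$, is holomorphic on each line, and has graph in $L$.

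\step{3} Let $E=\{e_1,e_2,\dots\}$ be a dense set of distinct points of $\mC$. Apply $2^\circ$ to $P(z)=(z-e_1)\cdots(z-e_j)$ and let $j\to\infty$. Another diagonal argument gives a map $f$ on $\Omega\cap((E\times\mC)\cup(\mC\times E))$ that is holomorphic on each of these lines and has graph in $L$.

In a bidisc relatively compact in $\Omega$, any two points of $E\times E$ are joined by a horizontal and a vertical segment lying on these lines. By Cauchy's estimate, $f$ is locally Lipschitz on $\Omega\cap(E\times E)$, with bounds uniform on such bidiscs. It therefore extends continuously to $\Omega$, and the extension agrees with $f$ on the lines. By uniform approximation, the extension is holomorphic on every horizontal and vertical line, and hence on $\Omega$. Its graph lies in $L$ because $L$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(3)]
Let $\beta:=\sin((\theta-\arcsin r)_+)+\epsilon$. Choose $\psi$ with
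$$
(\theta-\arcsin r)_+<\psi<\theta,\qquad\sin\psi<\beta,
$$
and let $I:=[\tan\psi,\tau]$. For $v\ne0$ put
$$
\bp:=\frac{z-av}{v+az},\qquad\bp_0:=\frac{z-a\tau}{\tau+az},
$$
so that $U(1/\bp)=v/z$ and $U(1/\bp_0)=\tau/z$. The function $\chi(\bp,\bp_0)$ vanishes on $\cD\times\{\tau\}$, and is at most $\sin(\theta-\psi)<r$ on $\mT\times I$. Let $V$ be the open $\delta$-neighbourhood of $I$ in $\mC$. For small $\delta>0$ we have $0\notin\overline V$, and $\chi(\bp,\bp_0)<r$ on the Hartogs figure
$$
\Omega:=\{|z|<1,\ |v-\tau|<\delta\}\cup\{1-\delta<|z|<1,\ v\in V\}.
$$

Let $\Sigma\subset\Omega$ be as in Lemma~\ref{curves}, and take $R=S=A(\Sigma)$. The denominators above do not vanish identically on $\Sigma$, as $\Sigma$ is not contained in a line. Both factorizations are coprime, because $v$ and $\tau$ are invertible in $R$. By \eqref{nominal}, $(\bp_0,k)$ is a $(k,g)$-pair, and $\kappa(\bp,\bp_0)\le r$.

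Suppose that for every such $\Sigma$ there is $\bc'\in\mF(R)$ with $\mu_{\bp,\bc'}>\beta$. The matrix $T:=\left[\begin{smallmatrix}1&-a\\a&1\end{smallmatrix}\right]$ is a multiple of a rotation and sends $(z,v)^\top$ to $(z-av,v+az)^\top$. Hence
$$
T^{-1}H(\bp,\bc')T=\begin{bmatrix}z\\v\end{bmatrix}\begin{bmatrix}x&y\end{bmatrix}
$$
for some $x,y\in\mF(R)$. In fact $x,y\in R$, since $v$ is invertible. Taking traces and norms gives
\begin{equation}\label{bezout}
zx+vy=1,\qquad(|z|^2+|v|^2)(|x|^2+|y|^2)\le\beta^{-2}.
\end{equation}
As $|v|$ is bounded below on $\Omega$, Lemma~\ref{curves} provides holomorphic functions $x,y$ on $\Omega$ satisfying \eqref{bezout}.

Since $V$ is connected, Hartogs' theorem extends $x$ and $y$ to $\mD\times V$, and the identity $zx+vy=1$ persists. Fix $v=\tan\psi$. The maximum principle and \eqref{bezout} give
$$
\frac1v=|y(0,v)|\le\limsup_{|z|\to1}|y(z,v)|\le\frac1{\beta\sqrt{1+v^2}}.
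$$
Thus $\beta\le\sin\psi$, contrary to the choice of $\psi$. So some $\Sigma$ has the required property.
\end{proof}

\subsection{Test sets containing $\Gamma$}

In one variable the chordal distance has no maximum principle. For large $\lambda>0$, the functions $\lambda z$ and $-\lambda z$ are chordally close on $\mT$, but antipodal where $|z|=1/\lambda$. In two variables the principle does hold.

\begin{lemma}\label{maximum}
For $j=1,2$, let $n_j,d_j$ be continuous on $\cD^2$, holomorphic in $\mD^2$, and without common zeros on $\cD^2$. Then $\chi(n_1/d_1,n_2/d_2)$ attains its maximum over $\cD^2$ on the topological boundary of $\mD^2$.
\end{lemma}

\begin{proof}
Suppose that the maximum $r$ on the boundary is smaller than the maximum on $\cD^2$. In particular $r<1$. Put
$$
F:=(n_1/d_1,n_2/d_2),\qquad W:=\{(w_1,w_2)\in\widehat\mC\times\widehat\mC:\chi(w_1,w_2)>r\}.
$$
The open set $W$ contains all antipodal pairs. It is connected, since it fibres over $\widehat\mC$ with spherical caps as fibres. The set $F^{-1}(W)$ is a nonempty open subset of $\mD^2$, and $F:F^{-1}(W)\to W$ is proper. Its fibres are compact analytic subsets of $\mC^2$, hence finite. Therefore it is a branched covering of some degree $l\ge1$, and its fibres, counted with multiplicity, vary continuously. (Apply \cite[Section~15.1]{Rud} in charts of $W$.)

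For a unit vector $\xi=(\xi_1,\xi_2)\in\mC^2$, define
$$
\Phi(\xi):=\prod_{\zeta}\big(n_1(\zeta)\overline{\xi_1}+d_1(\zeta)\overline{\xi_2}\big).
$$
Here $\zeta$ runs, with multiplicity, over the fibre of $F$ above the antipodal pair $(\xi_1/\xi_2,-\overline{\xi_2}/\overline{\xi_1})$. Each vector $(n_1(\zeta),d_1(\zeta))$ is a nonzero multiple of $\xi$. So $\Phi$ is a continuous function without zeros on the unit sphere of $\mC^2$, which is simply connected. But $\Phi(e^{it}\xi)=e^{-ilt}\Phi(\xi)$, so $\Phi$ has winding number $-l\neq0$ along a loop. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dichotomy}(2)]
Let $\bp_1,\bp_2\in\mS(R)$. Among the points of $\cD^m$ where $\chi(\bp_1,\bp_2)$ is maximal, take one with as many unimodular coordinates as possible. If two of its coordinates lay in $\mD$, then Lemma~\ref{maximum}, applied in those two variables, would contradict this choice. So the point lies in $\Gamma\subset X$, and the two metrics agree. Since $\mT^m\subset X$, the two supremum norms on $R$ agree as well.

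The rest is an application of the logarithm criterion for reducibility; compare \cite{CorSua}. Let $(\bp_0,\bc)$ be a $(k,g)$-pair, and put $\bn_0:=\bg_0$, $\bd_0:=1+\bc\bg_0$. Let $\bp=\bn/\bd$ be a coprime factorization, with $\kappa(\bp,\bp_0)<1/\sqrt{1+k^2}$. As $\chi(\bp,\bp_0)<1$ on all of $\cD^m$, the function $h:=\bn\overline{\bn_0}+\bd\overline{\bd_0}$ has no zeros there. So it has a continuous logarithm.

Let $Z$ be the zero set of $\bn$ in $\cD^m$. If $Z$ is empty, then $(\bd-1)/\bn\in R$ stabilizes $\bp$. Otherwise, on $Z$ the bound on $\kappa$ reads $k|\bn_0|<|\bd_0|$. Thus $|\bd_0-1|<|\bd_0|$, that is, $\operatorname{Re}\bd_0>1/2$. Hence $\bd=h/\overline{\bd_0}$ has a continuous logarithm on $Z$.

The set $Z$ is the maximal ideal space of the quotient of $R$ by the closure of $\bn R$. An element of a commutative unital Banach algebra whose Gelfand transform has a continuous logarithm is an exponential \cite[Section~III.6]{Gam}. So there are $f,y\in R$ such that $\bd e^{-f}-1-\bn y$ has Wiener norm less than $1$. Then $\bd-ye^f\bn$ is invertible, and $ye^f\in R$ stabilizes $\bp$.
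\end{proof}

\section{Examples}

\subsection{The unchanged controller}\label{fixed}

For $t=1$, formula \eqref{bt} gives
$$
b(1)=\frac1{\sqrt{(1+k^2)(g^2+(1+kg)^2)}}=\frac1{\sqrt{1+(g+k(1+kg))^2}}\ge\frac1{\sqrt5}\min\Big\{1,\frac1g,\frac1{k(1+kg)}\Big\}.
$$
By \eqref{triangle}, Proposition~\ref{old} holds with the radius $b(1)$, and hence with $1/\sqrt5$ in place of $1/3$.

For $k>0$, consider $\bc=kz_1$, $\bp_0=g/(1+kg)$ and $\bp=1/k$ over $W^1(\mD^2)$. Then $(\bp_0,\bc)$ is a $(k,g)$-pair and $\kappa(\bp,\bp_0)=b(1)$, while $1-\bp\bc=1-z_1$ is not invertible. The choice $g=1$, $k=(\sqrt5-1)/2$ shows that $1/\sqrt5$ cannot be increased.

\subsection{Sasane's plant}

The example in \cite[Section~3]{Sas} is the $(1,1)$-pair
$$
\bp_0=\frac{z_1z_2}{z_1^2z_2^2-1},\qquad\bc=z_1z_2
$$
over $W^1(\mD^2)$, for which Proposition~\ref{old} gives the radius $1/6$. Here $\theta=\frac12\arctan2$ and $t_0=(\sqrt5-1)/2$. Since $t_0\in R$, we may use it directly in \eqref{triangle}. The controller $t_0z_1z_2$ therefore stabilizes every $\bp\in\mS(R)$ with
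$$
\kappa(\bp,\bp_0)<\rho(1,1)=\sqrt{\frac{5-\sqrt5}{10}}=0.5257\ldots,
$$
and it suffices to check this inequality on $X_H$.

\subsection{Real rational plants in the $\nu$-metric}

The number $\rho$ is also the exact worst-case radius of strong stabilizability in a classical setting. Let $R$ be the ring of real rational functions without poles in $\cD$, and let $S=A(\cD)$. Vinnicombe's distance $d_\nu(\bp,\bp_0)$ equals $\max_\mT\chi(\bp,\bp_0)$ if $\bn\overline{\bn_0}+\bd\overline{\bd_0}$ has no zeros on $\mT$ and has winding number $0$. Otherwise it equals $1$. A controller $\bc'$ stabilizes $\bp$ whenever $d_\nu(\bp,\bp_0)<\mu_{\bp_0,\bc'}$ \cite{Vin}. For a $(k,g)$-pair we have $\mu_{\bp_0,t_0\bc}\ge\rho$, so every $\bp$ with $d_\nu(\bp,\bp_0)<\rho$ is strongly stabilizable.

To see that this is sharp, take
$$
\bp_0=\frac{z^2-a\tau}{\tau+az^2},\qquad\bp_\delta=\frac{\bn}{\bd}=\frac{z^2-\frac14-a\delta z}{\delta z+a(z^2-\frac14)}
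$$
with small $\delta>0$. By \eqref{nominal}, $(\bp_0,k)$ is a $(k,g)$-pair. On $\mT$ the function
$$
\bn\overline{\bn_0}+\bd\overline{\bd_0}=(1+a^2)\big(1-\tfrac14\overline z^{\,2}+\delta\tau z\big)
$$
has positive real part. Therefore
$$
d_\nu(\bp_\delta,\bp_0)=\max_\mT\chi\Big(\frac{\delta z}{z^2-\frac14},\frac\tau{z^2}\Big)\longrightarrow\rho\qquad(\delta\to0).
$$
The numerator $\bn$ has two real zeros near $\pm\frac12$. At these zeros $\bd=(1+a^2)\delta z$, so $\bd$ takes opposite signs. Hence $\bd-\bc'\bn$ vanishes between them for every $\bc'\in R$, and $\bp_\delta$ is not strongly stabilizable. This is a failure of the parity interlacing condition of \cite{YBL}.

\end{document}
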